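# MINIMUM DISTANCE ESTIMATORS WITH OPTIMAL ROBUSTNESS CONSTANTS AND LOCAL ENTROPY

Claude

*Autonomous unpublished manuscript*

> Let $M=\{P_\theta\}$ be a family of probability measures, separable for the total variation distance $d$, and let the observations be i.i.d. with an arbitrary law $P$. An estimator is constructed whose risk is at most $(2+\eta)d(P,P_\theta)+Ca_n$ for all $\theta$ and all $\eta\in[0,1]$. The rate $a_n$ is determined by the $b$-entropies, $b\ge a_n$, of the balls around $P_\theta$ with radius of order $\min(b^{1/2},b/\eta)$. A minimum distance estimator with values in $M$ does the same with $3+\eta$. The constants 2 and 3 are known to be optimal, and the order of the radius is shown to be optimal in general. For bi-Lipschitz $D$-parameter families of distortion at most 5 and $n\ge D$, the worst-case remainder for the constant $2+\eta$ has exact order $\{(D/n)\log[1+\min(1/\eta,n/D)]\}^{1/2}$.

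*Key words and phrases.* Minimum distance estimation, rates of convergence, local entropy, robustness, density estimation.

## 1. Introduction.

An estimator designed for a family $M$ is judged by two quantities. One is its rate of convergence when the law $P$ of the observations belongs to $M$. The other is the constant multiplying $d(P,M)$ in its error when $P$ does not. Yatracos (1985, Theorem 1 and Proposition 2) obtained, for totally bounded $M$, the constant 3 and the rate $a_n$ given by $na_n^2=\log N(a_n)$, where $N$ is the covering number of $M$. The constant has since been lowered to 2 at the same rate. The methods of Le Cam and Birgé improve the rate by using the entropy of balls with radius of order $a_n$, but they give larger constants.

Our purpose is to find out how much entropy a given constant costs. For every separable family we obtain the constant $2+\eta$, simultaneously for all $0\le\eta\le1$, using only the entropy of balls around the comparison measure. At resolution $b$ their radius has order $\min(b^{1/2},b/\eta)$. For the optimal constant the radius is thus $b^{1/2}$, the geometric mean of Le Cam's radius $b$ and Kolmogorov's radius 1. Lower bounds on specially constructed families show that this order cannot be reduced.

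Section 2 contains definitions and an account of earlier work. The estimators are constructed and applied in Section 3. Section 4 treats robustness and proves the lower bounds. Section 5 comments on finite dimensional families and on the scope of the results.

## 2. Notation. Definitions. Earlier work.

For probability measures on $(\mathscr X,\mathscr A)$ let $d(P,Q)=\sup_A|P(A)-Q(A)|$, half the $L_1$ distance. The family $M=\{P_\theta;\theta\in\Theta\}$ is assumed separable for $d$, as every totally bounded family is. The observations $X_1,X_2,\dots$ are i.i.d. with an arbitrary law $P$, and $\mu_n$ is the empirical measure of the first $n$. We write $Pf=\int f\,dP$ and recall that $P\wedge Q$ has mass $1-d(P,Q)$. Logarithms are natural. An estimator is *proper* if it takes values in $M$.

**DEFINITION.** $H_\theta(b,R)\in[0,\infty]$ is the logarithm of the largest number of members of $M$ that lie within distance $R$ of $P_\theta$ and have mutual distances greater than $b$. For $0\le\eta\le1$ put
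$$R_\eta(b)=250\min(b^{1/2},b/\eta),$$
where $b/0=\infty$. The *rate* $a_n(\theta,\eta)$ is the infimum of the numbers $a\ge n^{-1/2}$ such that
$$H_\theta(b,R_\eta(b))\le nb^2\quad\text{for all } b\ge a.\tag{1}$$

Note that $H_\theta(b,R)=0$ for $b\ge1$, and that $H_\theta(b,R)\le\log N(b/2)$. Hence $a_n(\theta,\eta)\le2a$ whenever $a\ge n^{-1/2}$ and $\log N(a)\le na^2$. Up to a constant factor, the rate is never worse than that of Yatracos.

**LEMMA 1.** (a) (Hoeffding, 1963; Azuma, 1967). *If $Y_1,\dots,Y_n$ are adapted variables in $[0,1]$, then $n^{-1}\sum_t[Y_t-E(Y_t\mid\text{past})]$ exceeds $z>0$ with probability at most $e^{-2nz^2}$. The same holds for its negative.*

(b) (Fano). *Let $q_1,\dots,q_N$, $N\ge2$, be densities with respect to a probability $\mu$, with $6n\int(q_s-1)^2d\mu\le\log N$ for all $s$. If $s$ is uniform, every guess of $s$ based on $n$ observations from $q_s$ is wrong with probability at least $1/4$.*

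Part (b) follows from the usual form of Fano's inequality. The mutual information is at most $\frac16\log N$, and this is at most $\log N-\frac14\log(N-1)-(\frac14\log4+\frac34\log\frac43)$.

Devroye and Lugosi (2001) developed the method of Yatracos with the constant 3. Chan et al. (2014) showed that no constant below 2 is possible in general. Bousquet, Kane and Moran (2019) attained 2 for finite families and showed that 3 is optimal for proper estimators; see also Aamand et al. (2026a). Bousquet et al. (2021) reduced the remainder for $N$ measures to $(\log N/n)^{1/2}$ up to logarithmic factors. Kale, Shaeiri and Talwar (2026) and Aamand et al. (2026b) removed those factors. These last results are the closest to ours. Applied to a net, they give the constant 2 with the entropy of the whole family.

Local entropy is due to Le Cam (1973) and Birgé (1983). Robust versions appear in Birgé (2006), Chen, Gao and Ren (2016) and Baraud (2024), with larger or unspecified constants. Neykov (2023) obtained adaptation to the local entropy at the true parameter in a Gaussian model. Baraud, Halconruy and Maillard (2022) obtained faster rates at special points under Vapnik–Chervonenkis conditions. We know of no earlier bound that combines local entropy with the optimal constants.

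## 3. Construction of the estimators.

We start with a refinement of the triangle inequality.

**LEMMA 2.** *Let $U,V$ have densities $u,v$ and let $P$ be arbitrary. Put $\delta=d(U,V)$, $B=\{v<(1-\delta/4)u\}$, and $h=(1-v/u)_+$, with $h=0$ where $u=0$. Then*
$$d(V,P)\le d(U,P)+Ph,\qquad Vh\le\delta-\delta^2,\tag{2}$$
$$d(V,P)\le d(U,P)+\delta-\tfrac3{16}\delta^2+\tfrac14\delta\,[P(B)-V(B)].\tag{3}$$

**PROOF.** Let $W=P\wedge U$. The measure $(1-h)W$ is bounded by $P$ and by $(1-h)U\le V$. Comparing masses gives $d(V,P)\le d(U,P)+Wh$, and $Wh\le Ph$. We have $Uh=\delta$, and $v=(1-h)u$ where $h>0$. So $Vh=\delta-Uh^2\le\delta-\delta^2$.

Since $B=\{h>\delta/4\}$, we have $U(B)-V(B)=\int_Bh\,dU\ge3\delta/4$ and
$$Wh=\delta-(U-W)h\le\delta-\tfrac14\delta\,[U(B)-P(B)].$$
This proves (3). ∎

For $j\ge0$ let $b_j=2^jn^{-1/2}$, and let $\mathscr N_j$ be a maximal subset of $M$ with mutual distances greater than $b_j$. These nets are countable. Fix finite densities for their members with respect to a common measure $\mu$. For $Q\in M$ fix $Q^{(j)}\in\mathscr N_j$ with $d(Q,Q^{(j)})\le b_j$. For $V\in\mathscr N_j$ define the rank
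$$m_j(Q,V)=\#\{W\in\mathscr N_j:\ d(Q,W)\le d(Q,V)\}.$$
At most $k$ points have rank at most $k$. Together with the triangle inequality this gives
$$\sum_{V\in\mathscr N_j}m_j(Q,V)^{-2}<2,\qquad\log m_j(Q,V)\le H_\theta\big(b_j,\,2d(Q,P_\theta)+d(V,P_\theta)\big).\tag{4}$$

For $U,V\in\mathscr N_j$, with $\delta=d(U,V)$, let $F(U,V)=F(V,U)$ consist of the four sets
$$\{u>v\},\quad\{v>u\},\quad\{v<(1-\delta/4)u\},\quad\{u<(1-\delta/4)v\}.$$
Put $\pi_j(U,V)=2b_j+[n^{-1}\log m_j(U,V)]^{1/2}$. The penalized distance from $Q$ to the empirical measure is
$$T_n(Q)=\sup\big\{|\mu_n(A)-Q(A)|-\pi_j(Q^{(j)},V):\ j\ge0,\ V\in\mathscr N_j,\ A\in F(Q^{(j)},V)\big\}.$$
It lies in $[-2b_0,1]$. The *minimum distance estimator* $\tilde P_n$ is the first element, in a fixed enumeration of $\mathscr N_0$, at which $T_n$ is within $b_0$ of its infimum over $\mathscr N_0$.

**LEMMA 3.** *Let $r=d(P,P_\theta)$, $z>0$ and $a\ge n^{-1/2}$. Suppose that*
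$$H_\theta(b,4r+69b)\le nb^2\quad\text{for all }b\ge a,\tag{5}$$
*and put $y=\max(a,z)$. With probability at least $1-e^{-2nz^2}$,*
$$d(\tilde P_n,P_\theta)\le2r+32y,\qquad d(\tilde P_n,P)\le3r-\tfrac14r^2+44y.$$

**PROOF.** Let $Q=P_\theta^{(0)}$. Consider the event that
$$|\mu_n(A)-P(A)|\le\pi_j(Q^{(j)},V)+z\quad\text{for all }j,\ V\in\mathscr N_j,\ A\in F(Q^{(j)},V).\tag{6}$$
By Lemma 1(a) and (4), it fails with probability at most
$$\sum_j\sum_V8\,m_j(Q^{(j)},V)^{-2}e^{-8\cdot4^j}e^{-2nz^2}\le e^{-2nz^2}.$$
Assume (6). Then $T_n(Q)\le r+b_0+z$, and so $T_n(\tilde P_n)\le r+2b_0+z$.

Let $\rho=d(\tilde P_n,P_\theta)$. For any $j$ put $U=Q^{(j)}$, $V=\tilde P_n^{(j)}$, $\delta=d(U,V)$, and let $\pi$ be the larger of $\pi_j(U,V)$ and $\pi_j(V,U)$. Since $d(U,P_\theta)\le2b_j$ and $d(V,P_\theta)\le\rho+b_j$, (4) gives
$$\pi\le2b_j+[n^{-1}H_\theta(b_j,2\rho+5b_j)]^{1/2}.\tag{7}$$
The sets $A\in F(U,V)$ enter both $T_n(Q)$ and $T_n(\tilde P_n)$. Hence
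$$|\mu_n(A)-U(A)|\le r+z+\pi+2b_j,\qquad|\mu_n(A)-V(A)|\le r+z+\pi+3b_j.\tag{8}$$
Taking $A=\{u>v\}$ we get
$$\delta\le2r+2z+2\pi+5b_j,\qquad\rho\le\delta+3b_j.\tag{9}$$

Suppose that $x=\rho-2r$ exceeds $32a$, and choose $j$ with $x/32\le b_j<x/16$. Then $b_j\ge a$ and $2\rho+5b_j\le4r+69b_j$. So $\pi\le3b_j$ by (5) and (7). Now (9) gives $x\le2z+14b_j<2z+7x/8$, that is, $x<16z$. This proves the first assertion.

Next let $b=b_j$ be the smallest scale with $b_j\ge y$, so that $b\le2y$. By the first assertion $2\rho+5b\le4r+69b$, and again $\pi\le3b$. From (6), (8) and (9),
$$\delta\le2r+13b,\qquad|P(A)-V(A)|\le r+11b\quad\text{for }A\in F(U,V).$$
Inequality (3), with $d(U,P)\le r+2b$ and $\delta\le1$, yields
$$d(\tilde P_n,P)\le r+\tfrac{23}4b+\Psi(\delta),\qquad\Psi(\delta)=\delta-\tfrac3{16}\delta^2+\tfrac14r\delta.$$
The function $\Psi$ increases on $[0,2]$, with slope at most $5/4$, and $\Psi(2r)=2r-r^2/4$. Therefore $d(\tilde P_n,P)\le3r-r^2/4+22b$. ∎

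To reach the constant 2 the estimator must be allowed to leave $M$. Bousquet, Kane and Moran (2019) proposed to look for a measure that is nearly as close as $P$ to every candidate. Kale, Shaeiri and Talwar (2026) find one by multiplicative weights, with at most one observation per round. The next two lemmas follow this plan. They add a second test function for each candidate, and they use individual learning rates as in Gaillard, Stoltz and van Erven (2014). A forecast chosen so that the total weight cannot grow is also used by Appel and Kosoy (2025).

**LEMMA 4.** *Let $v_1,\dots,v_k$ be densities and let $w_i,w_i'>0$. There is a probability measure $G$, with density $g$, and there are functions $f_i,h_i$ with values in $[0,1]$ such that:*

- *$f_i=1$ on $\{v_i>g\}$ and $f_i=0$ on $\{v_i<g\}$;*
- *$h_i=(1-g/v_i)_+$, with $h_i=0$ where $v_i=0$;*
- *for every $x$,*
$$\sum_iw_i[f_i(x)-Gf_i]+\sum_iw_i'[h_i(x)-Gh_i]\le0.\tag{10}$$

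**PROOF.** Let $\bar v=\max_iv_i$. For $t\ge0$ and $\lambda\ge0$ put
$$\Phi_x(t)=\sum_{i:\,v_i(x)>t}\{w_i+w_i'(1-t/v_i(x))\},\qquad g_\lambda(x)=\min\{t\ge0:\Phi_x(t)\le\lambda\}.$$
The function $\Phi_x$ is right continuous, decreases strictly on $[0,\bar v(x)]$, and vanishes from $\bar v(x)$ on. So $g_\lambda(x)$ is continuous in $\lambda$. Also $g_\lambda\le g_0=\bar v$, and $g_\lambda\equiv0$ for large $\lambda$. By dominated convergence there is a smallest $\lambda$ with $\int g_\lambda\,d\mu=1$. Take $g=g_\lambda$.

If $g(x)>0$, then $\Phi_x(g(x))\le\lambda\le\Phi_x(g(x)-)$. The jump equals the sum of the $w_i$ with $v_i(x)=g(x)$. Give the corresponding $f_i(x)$ a common value in $[0,1]$ for which $\sum_i(w_if_i+w_i'h_i)(x)=\lambda$. If $g(x)=0$, give them the value 0; the sum is then at most $\lambda$. Its $G$-mean is $\lambda$, and (10) follows. All these choices are jointly measurable in $x$ and the weights. ∎

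**LEMMA 5.** *Let $V_i$ be countably many probability measures, and let $\sum_ie^{-\Delta_i}\le1/2$. There is an estimator $\hat P$, based on $n$ observations, with the following property. For every $P$, $i$ and $z>0$, with probability at least $1-2e^{-2nz^2}$,*
$$d(\hat P,P)\le2r_i-\tfrac12r_i^2+2\varepsilon_i,\qquad\text{where } r_i=d(P,V_i),\quad\varepsilon_i=2(\Delta_i/n)^{1/2}+z.$$

**PROOF.** The assertion is trivial if $\Delta_i>n/4$, so discard those indices. Finitely many remain; if none does, any estimator will do. Put $\tau_i=(\Delta_i/n)^{1/2}\le1/2$ and start from $W_i=W_i'=e^{-\Delta_i}$.

At step $t$ apply Lemma 4 with $w_i=\tau_iW_i$ and $w_i'=\tau_iW_i'$, obtaining $G_t,f_{it},h_{it}$. Then multiply $W_i$ by $1+\tau_i[f_{it}(X_t)-G_tf_{it}]$, and $W_i'$ by $1+\tau_i[h_{it}(X_t)-G_th_{it}]$. The estimator is $\hat P=n^{-1}\sum_tG_t$.

By (10) the total weight never increases, so each final weight is at most 1. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
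$$n^{-1}\sum_t[f_{it}(X_t)-G_tf_{it}]\le\Delta_i/(n\tau_i)+\tau_i=2\tau_i,$$
and likewise for $h_{it}$. By Lemma 1(a), with the stated probability,
$$n^{-1}\sum_t(P-G_t)f_{it}\le\varepsilon_i,\qquad n^{-1}\sum_t(P-G_t)h_{it}\le\varepsilon_i.\tag{11}$$

Let $\rho_t=d(G_t,V_i)=(V_i-G_t)f_{it}$, and let $\bar\rho$ be the average of the $\rho_t$. Since $(P-G_t)f_{it}\ge\rho_t-r_i$, (11) gives $\bar\rho\le r_i+\varepsilon_i$. Applying (2) with $U=V_i$ and $V=G_t$,
$$d(G_t,P)\le r_i+\rho_t-\rho_t^2+(P-G_t)h_{it}.$$
By convexity and (11), $d(\hat P,P)\le r_i+\bar\rho-\bar\rho^2+\varepsilon_i$. Finally, $x-x^2/2$ increases on $[0,1]$ with slope at most 1. Hence $\bar\rho-\bar\rho^2\le r_i-r_i^2/2+\varepsilon_i$. ∎

The estimator $\hat P_{2n}$ is now defined in two steps. Compute $\tilde P_n$ from $X_1,\dots,X_n$. Then apply Lemma 5 to $X_{n+1},\dots,X_{2n}$, with candidates $V\in\mathscr N_j$, $j\ge0$, and
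$$\Delta_{j,V}=2nb_j^2+2\log m_j(\tilde P_n,V).$$
The sum of the $e^{-\Delta_{j,V}}$ is at most $2\sum_je^{-2\cdot4^j}<1/2$, by (4). Both estimators depend only on $M$, $n$ and the observations.

**THEOREM 1.** *Let $M$ be separable. For every $P$, $\theta$, $\eta\in[0,1]$ and $z>0$:*

(a) *with probability at least $1-e^{-2nz^2}$, the proper estimator satisfies*
$$d(\tilde P_n,P)\le(3+\eta)\,d(P,P_\theta)+44\max\{a_n(\theta,\eta),z\};$$

(b) *with probability at least $1-3e^{-2nz^2}$,*
$$d(\hat P_{2n},P)\le(2+\eta)\,d(P,P_\theta)+24\max\{a_n(\theta,\eta),z\}.$$

*Both inequalities hold in expectation with the last term replaced by $75\,a_n(\theta,\eta)$.*

**PROOF.** Let $r=d(P,P_\theta)$, let $a_0\ge n^{-1/2}$ satisfy (1), and put
$$a=\max\{a_0,(\eta r+r^2/4)/44\},\qquad y=\max(a,z).$$
For $a\le b<1$ we have $r\le44b/\eta$ and $r\le14b^{1/2}$. Thus $4r+69b\le R_\eta(b)$, and (5) holds. Since $44y\le\eta r+r^2/4+44\max(a_0,z)$, Lemma 3 gives (a) with $a_0$ in place of $a_n(\theta,\eta)$.

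For (b), condition on the first $n$ observations and suppose that the conclusions of Lemma 3 hold. Let $b=b_j$ be the smallest scale with $b_j\ge y$, and consider the candidate $V=P_\theta^{(j)}$. By (4) and (5),
$$\log m_j(\tilde P_n,V)\le H_\theta(b,4r+65b)\le nb^2.$$
So $\Delta_{j,V}\le4nb^2$, and the corresponding $\varepsilon_i$ is at most $5b$. Also $d(P,V)\le r+b$. Lemma 5 gives, outside a further probability $2e^{-2nz^2}$,
$$d(\hat P_{2n},P)\le2r-\tfrac12r^2+12b\le2r-\tfrac12r^2+24y\le(2+\eta)r+24\max(a_0,z).$$
Now let $a_0$ decrease to $a_n(\theta,\eta)$. The bounds in expectation follow by integration, since $\int_0^\infty e^{-2nz^2}dz<0.63\,n^{-1/2}$. ∎

The proof shows where the radius comes from. The first step locates the comparison measure within a ball of radius of order $r$. The margin $\eta r$, together with the negative term in $r^2$, pays for a net of mesh of order $\eta r+r^2$ in that ball.

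*Some applications.* (i) Call $M$ a *$D$-parameter family of distortion $\kappa$* if $\Theta\subseteq\mathbb R^D$ and, for some norm, $\|s-t\|\le d(P_s,P_t)\le\kappa\|s-t\|$. Comparison of volumes gives $H_\theta(b,R)\le D\log(1+2\kappa R/b)$. Hence, for $n\ge D$,
$$a_n(\theta,\eta)^2\le\frac Dn\log\big[1+500\kappa\min\{1/\eta,(n/D)^{1/4}\}\big].\tag{12}$$
The rate is $(D/n)^{1/2}$ for every fixed constant above the optimal one.

(ii) Let $M$ have $N$ members with mutual distances greater than $\delta$. Then $H_\theta(b,R_0(b))=0$ for $b\le(\delta/250)^2$. If $\log N\le n(\delta/250)^4$, it follows that $a_n(\theta,0)=n^{-1/2}$. The constants 2 and 3 are then attained with a remainder free of $N$.

(iii) Let $M=\{(1-t)P_0+tG:\ 0\le t\le1,\ G\in\mathscr G\}$, with $P_0$ known. Assume that $d(P_0,\mathscr G)\ge c_0>0$, and that $\mathscr G$ has covering entropy at most $Au^{-p}$ at each radius $u>0$. For a Hölder class of smoothness $q$ on $[0,1]^s$ one may take $p=s/q$.

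Let $\theta=(t,G)$. Every member within distance $R$ of $P_\theta$ has mixing weight at most $\tau=(t+R)/c_0$. Cover the weights with mesh $b/4$ and $\mathscr G$ with radius $b/(4\tau)$. This gives $H_\theta(b,R)\le C((t+R)/b)^p$ for $R\ge b$. Therefore, with $C'$ depending on $A,p,c_0$,
$$a_n(\theta,\eta)\le C'\big[(t^p/n)^{1/(p+2)}+\min\{n^{-2/(p+4)},\ \eta^{-p/2}n^{-1/2}\}\big].$$
The entropy bound for the whole family gives only $n^{-1/(p+2)}$. For small $t$ the gain is a power of $n$, even at $\eta=0$.

## 4. Robustness. Optimality of the radius.

The proper estimator also tolerates errors in the sample itself.

**PROPOSITION 1.** *Let the observations be independent, and let $P$ be the average of their laws. Suppose that at most $\varepsilon n$ of them are replaced arbitrarily, after inspection of the whole sample. Then Theorem 1(a) holds, with the same probability, when $z$ is replaced by $z+\varepsilon$ inside the maximum.*

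**PROOF.** Lemma 1(a) gives (6) for the original sample. The replacement changes each $\mu_n(A)$ by at most $\varepsilon$, so (6) holds afterwards with $z+\varepsilon$. The rest of the argument is deterministic. ∎

**DEFINITION.** The *smallest remainder* for the constant $2+\eta$ is
$$\gamma_n(M,\eta)=\inf_{\hat P}\sup_P\{E\,d(\hat P,P)-(2+\eta)\,d(P,M)\},$$
where the infimum is over all estimators based on $n$ observations.

Our lower bounds combine Fano's inequality with the randomly placed spikes of Chan et al. (2014) and Bousquet, Kane and Moran (2019). The members of the family will be well separated, but the contamination will conceal the part that separates them most.

Let $(\Omega,\nu)$ be a probability space divided into sets $\Omega_0,\Omega_1$ of mass $1/2$. Take $\mathscr X=\Omega\times[0,1)$, and let $\mu$ be the product of $\nu$ and Lebesgue measure. Functions on $\Omega$ are regarded as functions on $\mathscr X$. The symbols $\zeta_s$ denote functions that vanish on $\Omega_1$ and are independent symmetric signs under $\nu(\cdot\mid\Omega_0)$.

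**LEMMA 6.** *Let $S$ be finite, $0<a\le1/4$, $48na^2\le\log|S|$ and $\beta^2\le a/16$. For $s\in S$ and $\sigma=\pm$, let $u_{s\sigma}$ be a function on $\Omega$ that vanishes on $\Omega_0$, with*
$$|u_{s\sigma}|\le\beta,\qquad\int u_{s\sigma}\,d\nu=0,\qquad u_{s+}u_{s-}\le0.$$
*Let $P_{s\sigma}$ have density $1+4a\zeta_s+u_{s\sigma}$, and put $r_{s\sigma}=\frac12\int|u_{s\sigma}|\,d\nu$. For every estimator $\hat P$ based on $n$ observations there are $s,\sigma$ and $P$ such that*
$$d(P,P_{s\sigma})=r_{s\sigma},\qquad E\,d(\hat P,P)\ge2r_{s\sigma}+a/20.$$

**PROOF.** Choose $s$ and $\sigma$ independently and uniformly, and put $\bar r=Er_{s\sigma}\le\beta/4$.

First suppose that the sample is drawn from $Q_s$, with density $q_s=1+4a\zeta_s$. It is then independent of $\sigma$. Let $d_0$ be half the $L_1$ distance restricted to $\Omega_0\times[0,1)$. We have $d_0(Q_s,Q_t)=a$ for $s\ne t$, and $\int(q_s-1)^2d\mu=8a^2$. Lemma 1(b), applied to the $Q_t$ nearest to $\hat P$, gives $E\,d_0(\hat P,Q_s)\ge a/8$. The triangle inequality on $\Omega_1\times[0,1)$ gives
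$$d(\hat P,P_{s+})+d(\hat P,P_{s-})\ge r_{s+}+r_{s-}+2d_0(\hat P,Q_s).$$
Hence
$$E\,d(\hat P,P_{s\sigma})\ge\bar r+a/8.\tag{13}$$

We now replace $Q_s$ by a random law. Write $u=u_{s\sigma}$ and $\phi=|u|/(1+|u|)$. Divide $[0,1)$ into $J$ equal blocks, and let $Z_1,\dots,Z_J$ be independent and uniform on $[0,1)$. Call a point $(\omega,y)$, with $y$ in block $k$, *marked* if the fractional part of $Jy+Z_k$ is less than $\phi(\omega)$. Define $P^Z$ by subtracting $(1+|u|)\operatorname{sign}u$ from the density $p_{s\sigma}$ of $P_{s\sigma}$ at the marked points. The new density $p^Z$ equals 0 or 2 there.

For fixed $\omega$, the average of $p^Z$ over any block is $q_s(\omega)$. At any fixed point, its expectation over $Z$ is also $q_s(\omega)$. Thus $P^Z$ is a probability measure, every block has mass $1/J$, and $d(P^Z,P_{s\sigma})=r_{s\sigma}$.

Draw the sample from $P^Z$. On the set where the observations fall in distinct blocks, their joint density, averaged over $Z$, is $\prod_iq_s(x_i)$. So, given $s$ and $\sigma$, the law of the sample is within $n^2/J$ of $Q_s^n$. In particular (13) remains true up to an error $n^2/J$.

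For any real $x$, at any point of $\mathscr X$,
$$E_Z|x-p^Z|\ge(1-\phi)|x-p_{s\sigma}|+\phi\,(1+|u|-|x-p_{s\sigma}|)\ge|u|+(1-2\beta)|x-p_{s\sigma}|.$$
Integrate, and add the mass of any singular part. Every fixed probability measure $G$ then satisfies
$$E_Z\,d(G,P^Z)\ge r_{s\sigma}+(1-2\beta)\,d(G,P_{s\sigma}).\tag{14}$$

Obtain $Z'$ from $Z$ by redrawing the coordinates of the blocks visited by the sample. The likelihood involves only those coordinates. So $Z'$ has the law of $Z$ and is independent of $s$, $\sigma$ and the sample. Moreover $d(P^Z,P^{Z'})\le n/J$. Apply (14) to $Z'$ with $G=\hat P$, and use (13) and $\beta\le1/8$:
$$E[d(\hat P,P^Z)-2r_{s\sigma}]\ge\frac a8-2\beta\bar r-\frac{\beta a}4-\frac{2n^2}J\ge\frac a{16}-\frac{2n^2}J.$$
For large $J$ this exceeds $a/20$. Some value of $(s,\sigma,Z)$ therefore has the required property. ∎

The next theorem applies to any configuration of probability measures.

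**THEOREM 2.** *Let $\eta\in[0,1]$ and $a>0$. Let $S$ be a finite set of probability measures with mutual distances in $[a,r]$, where*
$$48na^2\le\log|S|,\qquad r\le\min\{a^{1/2}/32,\ a/(40\eta)\}.$$
*There is a family $M=\{P_{s\sigma}:s\in S,\sigma=\pm\}$ satisfying*
$$\tfrac12d(s,t)\le d(P_{s\sigma},P_{t\sigma})\le2d(s,t),\qquad2r\le d(P_{s+},P_{t-})\le3r,$$
*for which:*

(a) $\gamma_n(M,\eta)\ge a/40$;

(b) *for every proper estimator based on $n$ observations there is a $P$ under which $d(\hat P,P)\ge(3+\eta)d(P,M)+a/2$ with probability at least $1/9$.*

**PROOF.** We use a standard embedding of $L_1$ metrics (Deza and Laurent, 1997). Represent each $s\in S$ by the region under the graph of its density. Take a Poisson process whose intensity is $1/(4r)$ times the product of the dominating measure and Lebesgue measure. Let $\xi_s$ be a common symmetric sign, multiplied by $-1$ for each point of the process in the region of $s$. The symmetric difference of two regions has intensity $d(s,t)/(2r)$. Hence
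$$E\xi_s=0,\qquad\Pr(\xi_s\ne\xi_t)=\tfrac12\big(1-e^{-d(s,t)/r}\big).$$

Divide $\Omega_1$ into sets $\Omega_+,\Omega_-$ of mass $1/4$, each carrying a copy of $(\xi_s)$. Put $\beta=8r$ and $u_{s\sigma}=\beta\xi_sI_{\Omega_\sigma}$. The hypotheses of Lemma 6 hold, with $r_{s\sigma}=r$. For $s\ne t$,
$$d(P_{s\sigma},P_{t\sigma})=r\big(1-e^{-d(s,t)/r}\big)+a,$$
while $d(P_{s+},P_{t-})=2r+aI(s\ne t)$ for all $s,t$. This gives the stated distances. Part (a) follows from Lemma 6, since $d(P,M)\le r$ and $\eta r\le a/40$.

For (b), write $\hat P=P_{t\sigma'}$ and use the random law $P^Z$ of Lemma 6. For a sample from $Q_s$, the event $\{t\ne s,\ \sigma'\ne\sigma\}$ has probability at least $1/8$, by Lemma 1(b) and the independence of $\sigma$. For a sample from $P^Z$ it has probability at least $1/9$ when $J$ is large. On this event the parts $\Omega_0$, $\Omega_{\sigma'}$ and $\Omega_\sigma$ contribute, in that order,
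$$d(\hat P,P^Z)=a+r+\frac{2r}{1+\beta}\ge3r+a-16r^2\ge(3+\eta)r+a/2.$$
It remains to fix a suitable value of $(s,\sigma,Z)$. ∎

To compare this with (1), suppose that in some family $H_\theta(b,R)\ge nb^2$ for $R=\min(b^{1/2},b/\eta)/560$. A $b$-separated subset of that ball satisfies the hypotheses with $a=b/7$ and $r=2R$. Theorem 2 turns two slightly distorted copies of it into a family whose remainder is at least $b/280$. The radius in (1) differs from this one only by a numerical factor.

The power $\delta^4$ in application (ii) is also sharp. Let $S$ consist of $N$ measures at mutual distance $\delta$, and put $a=(\log N/48n)^{1/2}$. If $1024\,\delta^2\le a\le\delta$, Theorem 2 gives a family of $2N$ measures, with mutual distances in $[\delta/2,3\delta]$, whose remainder at $\eta=0$ is at least $a/40$.

In finite dimension, one family is least favorable for all $n$ and $\eta$.

**THEOREM 3.** *For $n\ge D\ge1$ and $0\le\eta\le1$ put*
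$$L=\min(1/\eta,n/D),\qquad\psi=\{(D/n)\log(1+L)\}^{1/2}.$$

(a) *Every $D$-parameter family of distortion $\kappa$ has $\gamma_n(M,\eta)\le C_\kappa\psi$, where $C_\kappa$ depends only on $\kappa$.*

(b) *For each $D$ there is such a family, indexed by $[-1,1]^D$ and of distortion 5, with $\gamma_n(M,\eta)\ge c\,\psi$ for all these $n$ and $\eta$. Here $c>0$ is absolute.*

**PROOF.** Part (a) is trivial for $n<2D$. Otherwise it follows from Theorem 1(b) and (12), with $\lfloor n/2\rfloor$ in place of $n$.

For (b), write $|s|=D^{-1}\sum_i|s_i|$. A ball of radius $x$ for this norm has volume $(2Dx)^D/D!\le(2ex)^D$. So a cube of side $w$ contains at least $(w/2ex)^D$ points with mutual distances at least $x$.

Divide $\Omega_1$ into $D$ parts of equal mass, and let $\xi$ be a sign with mean zero on each part. Put $u_s=s_i\xi$ on the $i$th part and $u_s=0$ on $\Omega_0$. Then $\frac12\int|u_s-u_t|\,d\nu=|s-t|/4$.

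For $k,j\ge1$ the intervals $\big(2^{-k}(1+2^{-j}),\,2^{-k}(1+2^{1-j})\big)$ are disjoint. Let $I_{kj}$ be the middle half of this interval, and put $a_{kj}=2^{-k-2j-5}$. The cube $I_{kj}^D$ contains a set $S_{kj}$ of at least $2^{jD}$ points with mutual distances at least $2a_{kj}$. Give each $v\in S_{kj}$ the radius $a_v=a_{kj}$ and its own function $\zeta_v$. Give $-v$ the same radius and the same function.

Any two distinct centers obtained in this way satisfy $|v-v'|\ge a_v+a_{v'}$, and every center satisfies $|v|\ge a_v$. Define $P_s$ by the density
$$1+u_s+g_s,\qquad g_s=4\sum_v(a_v-|s-v|)_+\,\zeta_v,$$
where the sum is over all centers. At most one term is nonzero. Each coefficient $(a_v-|s-v|)_+$ is 1-Lipschitz in $s$. If $s$ and $t$ lie in different balls, their two coefficients add up to at most $|s-t|$. Thus $\frac12\int|g_s-g_t|\,d\nu\le|s-t|$, and
$$\tfrac14|s-t|\le d(P_s,P_t)\le\tfrac54|s-t|.$$

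Suppose that $L\ge2^{40}$. Put $j=\lfloor(\log_2L)/40\rfloor$ and $x=\{jD\log2/(48n)\}^{1/2}$. Since $x^2\le j2^{-40j}\le2^{-8j-32}$, there is a $k\ge2j+11$ with $x/2<a_{kj}\le x$. For $v\in S_{kj}$, the measures $P_{\pm v}$ have densities $1+4a_{kj}\zeta_v\pm u_v$. Lemma 6 applies to them with $a=a_{kj}$ and $\beta=2^{1-k}$. The distances $r_{s\sigma}$ are at most $2^{-k-1}$, and $\eta\le2^{-40j}$. So $\eta r_{s\sigma}\le a/40$, and
$$\gamma_n(M,\eta)\ge a/40\ge x/80\ge c\,\psi.$$

Suppose finally that $L<2^{40}$, and put $x=\frac19(D/n)^{1/2}$. The cube $[0,x]^D$ contains $2^D$ points with mutual distances at least $x/12$. At these points $|u_s|\le x$ and $|g_s|\le4x$, so $\int(u_s+g_s)^2d\nu\le9x^2$. Lemma 1(b) applies, since $54nx^2\le D\log2$. The maximum risk over these members of $M$ is therefore at least $x/384\ge c\,\psi$. ∎

## 5. Further remarks.

**5.1.** Yatracos (1985, Section 5.1) observed that his method gives $(\log n/n)^{1/2}$ for a one-parameter family on which $n^{-1/2}$ is attainable. Theorem 3 settles the status of this logarithm for one-parameter families of bounded distortion. It can be removed for every fixed constant above 2. At the constant 2 there is such a family, indexed by an interval, on which no estimator can remove it. In between, for $1/n\le\eta\le1/2$, the worst-case price is a factor of order $(\log(1/\eta))^{1/2}$.

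**5.2.** The lower bounds concern what can be deduced from the distances between members of the family. A particular family may admit a smaller remainder for other reasons. For example, the sets $\{u>v\}$ may form a Vapnik–Chervonenkis class, as they do for the double exponential translation family. The lower bound for proper estimators is proved in probability, and Proposition 1 is proved only for the proper estimator. The numerical constants have not been optimized, and no claim is made about computing time.
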